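# A Solution to the Fastest Distributed Consensus Problem for All Trees and Block Graphs

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The speed of distributed averaging is governed by the second largest eigenvalue modulus (SLEM) of the weight matrix. This paper determines the optimal SLEM, and optimal symmetric weights, for every connected network whose blocks are cliques, and in particular for every tree. The network need not have any symmetry, and the nodes may carry arbitrary positive masses. The optimal SLEM is $\cos\theta$, where $\theta$ solves one scalar equation built by a recursion from the leaves, and the weights are explicit in $\theta$. For stars with unequal branches, we find exactly when the formula of Jafarizadeh and Jamalipour is optimal, and give the optimum when it is not. We also solve the $K$-cored star for every $K$, provided that each branch length occurs at least twice. Among optimally weighted trees of a given order with unit masses, the star is the fastest and the path is the slowest.**

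## I. INTRODUCTION

In distributed average consensus, the nodes of a network approach the mean of their initial values by repeatedly combining the values of their neighbors. The fastest distributed consensus problem asks for the weights that make this process converge most quickly. It is a semidefinite program [2], but its known analytic solutions concern special families of networks.

Jafarizadeh and Jamalipour [1] gave a formula for generic stars, which consist of paths of various lengths attached to a hub. Their proof needs every length to occur at least twice. They also considered stars with $K$ parallel hubs, for which their formula holds up to a threshold $K_{\max}$.

This paper solves the problem for all trees, and more generally for all block graphs (Theorem 1). We attach an angle to each node and use these angles to construct both the weights and a certificate of their optimality. The solution extends to networks in which nodes are replaced by groups of parallel nodes, under a condition on the central groups only (Theorem 2). For $K$-cored stars in which every branch length is repeated, we remove the restriction $K\le K_{\max}$ (Theorem 3).

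Section II discusses earlier work and Section III formulates the problem. The results are stated in Section IV and proved in Section V. Section VI contains examples and Section VII concludes. Two corollaries are proved in the appendices.

## II. RELATED WORK

Xiao and Boyd [2] gave the semidefinite formulation, and Boyd et al. [3] developed the reduction of such programs by symmetry. Analytic solutions are known for paths [4], symmetric and complete-cored stars [5], two fused stars [6], and perfect and complete $n$-ary trees [7]. Reference [8] finds the weights inside several kinds of pendant branch, including paths, palms and lollipops. The closest result to ours is [1]. For $K>K_{\max}$, references [1] and [5] compute the weights numerically. Reference [5] observes that, in a symmetric star, only the first two weights of each branch then depart from the formula.

Jafarizadeh [9] studies the related problem in which the matrix must be entrywise nonnegative. That paper reduces clique lifts to their base graphs and treats paths, stars and symmetric trees. Our Theorem 2 uses the same quotient idea.

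Fiedler [10] maximized the second Laplacian eigenvalue of a tree under a budget on the total weight. There, as here, the solution is organized around a central node or edge. The reading of dual solutions as embeddings comes from [11], [12] for the second eigenvalue and from [13] for the largest one. Our certificate couples one embedding of each kind.

Ma et al. [14] recently proved a conjecture of You and Liu: the star has the best Laplacian eigenratio among unweighted trees. Corollary 2 extends this to arbitrary positive weights.

## III. DISTRIBUTED AVERAGE CONSENSUS ALGORITHM

Let $G=(V,E)$ be connected, with $N\ge2$ nodes and masses $k_v>0$. Put $D=\operatorname{diag}(k_v)$ and $\|\xi\|^2=\sum_v k_v|\xi_v|^2$. Real edge weights $w_{uv}$ define a symmetric Laplacian $L$ by $\xi^TL\xi=\sum_{uv\in E}w_{uv}(\xi_u-\xi_v)^2$. The algorithm iterates

$$\xi\mapsto W\xi,\qquad W=I-D^{-1}L. \tag{1}$$

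It preserves the mass-weighted average. Unit masses give the problem of [1], [2].

The SLEM is the spectral radius of $W$ on $U=\{\xi:\sum k_v\xi_v=0\}$. Its minimum over all real weights is denoted by $s(G)$. For $0<\theta\le\pi/2$ we write throughout

$$a=1-\cos\theta,\qquad b=1+\cos\theta,\qquad \gamma=\cot(\theta/2)=b/\sin\theta .$$

The SLEM is at most $\cos\theta$ if and only if

$$\xi^TL\xi\ge a\|\xi\|^2\quad\text{on some linear hyperplane}, \tag{2a}$$

$$\xi^TL\xi\le b\|\xi\|^2\quad\text{for all }\xi. \tag{2b}$$

Indeed, the bound on the SLEM gives (2b), and gives (2a) on $U$. Conversely, by the Courant–Fischer theorem, (2a) allows only one eigenvalue of $D^{-1}L$ below $a$. This is the zero eigenvalue of the constant vector.

## IV. MAIN RESULTS

### A. Trees and Block Graphs

A *block* is a maximal connected subgraph with no cut node of its own. A *block graph* is a connected graph all of whose blocks are cliques. In a tree, the blocks are the edges.

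Choose a root $r$ in a block graph. Every other node has a unique neighbor closer to $r$, called its parent. Every edge joins either a parent and a child or two siblings. Starting from the nodes without children, define the *phase* of each $v\ne r$ by

$$\varphi_v=\theta+\arctan\Big(\frac1{k_v}\sum_{v'\text{ child of }v}k_{v'}\tan\varphi_{v'}\Big). \tag{3}$$

The *load* of a block $B$ containing $r$ is

$$\ell_B=\frac1{k_r}\sum_{v\in B\setminus\{r\}}k_v\tan\varphi_v. \tag{4}$$

In (3) and (4) we set $\tan\varphi=\infty$ for $\varphi\ge\pi/2$. Throughout, $\arctan\infty=\pi/2$. Let $X$ be the largest load, $Y$ the sum of the remaining loads, and $Z=(X+Y)/2$. Put

$$\varphi_r=\theta+\arctan\min(Y,Z),\qquad \Phi_r=\varphi_r+\arctan\max(X,Z). \tag{5}$$

The pair $(r,\theta)$ is *admissible* if $\varphi_v\le\pi/2$ for all $v\ne r$ and $\Phi_r\le\pi$. It is *critical* if, in addition, $\Phi_r=\pi$. The *center* $C$ of a critical pair is $\{r\}$ if $X\le Y$, and is the block of load $X$ otherwise.

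**Theorem 1.** *Every block graph with $N\ge 2$ and positive masses has a critical pair, and every critical pair $(r,\theta)$ satisfies*

$$s(G)=\cos\theta .$$

*Optimal weights are*

$$w_{uv}=\frac{k_v}{1+\tan(\varphi_u-\theta)\cot\varphi_v}\qquad\text{for }v\notin C\text{ with parent }u, \tag{6}$$

$$w_{uv}=\frac{p_up_v}{\sum_{t\in C}p_t}\quad\text{for distinct }u,v\in C,\qquad p_t=\frac{k_t}{1+\gamma\cot\varphi_t}, \tag{7}$$

*and zero on all other edges. The weights (6) and (7) are positive. If $G$ is a tree, the optimum is unique.*

**Remark 1.** The proof shows that the angles admissible for some root form the interval $(0,\theta]$, so $\theta$ can be found by bisection. The phase of $v\neq r$ depends on the root only through the block containing $v$ and its parent. There are at most $2N-2$ incidences between nodes and blocks. Given the blocks, two sweeps of the block tree therefore test all roots in $O(N)$ arithmetic and trigonometric operations.

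**Remark 2.** As in [1], [2], the diagonal entries of $W$ may be negative.

### B. Generic Stars and Extremal Trees

Attach paths with $m_1\ge\dots\ge m_n$ nodes to a hub, where $n\ge2$, and take unit masses. Let $\theta_0$ be the unique root in $(0,\pi/(2m_1))$ of

$$\sum_{i=1}^n\tan(m_i\theta)=2K\cot(\theta/2). \tag{8}$$

In this subsection $K=1$. Expanding the determinant in [1, Eq. (4)] gives this equation.

**Corollary 1.** *If $(2m_1+1)\theta_0\le\pi$, the optimal angle is $\theta=\theta_0$, and the first edge of branch $i$ has weight $1/(1+\gamma\cot m_i\theta)$.*

*Otherwise the optimal angle is strictly larger than $\theta_0$. It is the unique root in $(0,\pi/(2m_2))$ of*

$$(m_1+1)\theta+\arctan S=\pi,\qquad S=\sum_{i\ge2}\tan(m_i\theta). \tag{9}$$

*The first edge then has weight $1/2$ in branch $1$, and weight $1/(1+S\cot m_i\theta)$ in branch $i\ge2$. In both cases all remaining weights are $1/2$.*

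The first case is the formula of [1]. It always applies when $m_1=m_2$.

**Corollary 2.** *Every tree $T$ with $N\ge3$ nodes and unit masses satisfies*

$$\frac{N-1}{N+1}\le s(T)\le\cos\frac{\pi}{N}.$$

*Equality holds on the left exactly for the star $K_{1,N-1}$, and on the right exactly for the path.*

**Remark 3.** Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ be the Laplacian eigenvalues of a tree with any positive weights. Rescale the weights so that $\lambda_2+\lambda_N=2$. The left inequality then gives $\lambda_2/\lambda_N\le1/N$. For unit weights this is [14, Theorem 1.8].

### C. Parallel Nodes and K-Cored Stars

Let $G$ be a block graph with integer masses. Replace each node $v$ by an arbitrary graph $H_v$ on $k_v$ nodes, and join $H_u$ completely to $H_v$ whenever $uv\in E$. Call the resulting network, with unit masses, $\widehat G$. Take $\theta$, $C$ and $w$ from Theorem 1, and put $d_v=k_v^{-1}\sum_uw_{uv}$.

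**Theorem 2.** *We have $s(\widehat G)\ge\cos\theta$. Equality holds if every $v\in C$ satisfies at least one of the following: $k_v=1$; $d_v\ge a$; or $H_v$ is connected and $s(H_v)\le\cos\theta$. In particular, equality holds if the central graphs $H_v$ are complete.*

The $K$-cored star arises when the hub of a generic star is replaced by $K$ nonadjacent nodes. For large $K$ these conditions fail, and the optimum takes another form. With $\theta_0$ from (8) and $0<\theta\le\theta_0$, put

$$\eta_i=\tfrac12\sin\theta\,\tan((m_i-1)\theta),\qquad Q_i(c)=c+\frac{c^2(c-a-\eta_i)}{(c-a)(b-c)-2\eta_i\cos\theta}. \tag{10}$$

For $m_i\ge2$, let $I_i$ be the open interval on which the denominator is positive. For $m_i=1$, take $Q_i(c)=c+c^2/(b-c)$ on $I_i=[a,b)$.

**Theorem 3.** *Let $K\ge2$, and suppose that every branch length occurs at least twice. The optimal SLEM of the $K$-cored star is $\cos\theta$, where $\theta$ is the largest angle in $(0,\theta_0]$ for which there are $c_i\in I_i$ with*

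$$\sum_ic_i\ge aK,\qquad \sum_iQ_i(c_i)\le bK. \tag{11}$$

*Optimal weights are $c_i/K$ between each core node and branch $i$,*

$$\Big(1+\gamma\cot((m_i-1)\theta)-\frac1{c_i-a}\Big)^{-1} \tag{12}$$

*on the next edge of that branch if $m_i\ge2$, and $1/2$ elsewhere.*

*We have $\theta=\theta_0$ if and only if $\sum_i(1+\gamma\cot m_i\theta)^{-1}\ge aK$ at $\theta_0$. Otherwise, at the optimal angle, (11) has a unique solution, and both of its inequalities are equalities.*

**Remark 4.** Each $Q_i$ is strictly convex, so (11) is tested by minimizing a separable convex function under one linear constraint. If all $n$ branches have the same length and $\theta<\theta_0$, uniqueness gives $c_i=aK/n$. Then $\theta$ is the largest root below $\theta_0$ of $Q_1(aK/n)=bK/n$ with $aK/n\in I_1$.

## V. PROOF OF MAIN RESULTS

We repeatedly use the Cauchy–Schwarz inequality in the form

$$\frac{(\alpha+\beta)^2}{1/A+1/B}\le A\alpha^2+B\beta^2\qquad(A,B>0). \tag{13}$$

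*Existence of a Critical Pair*

The functions $\varphi_v$ and $\Phi_r$ are continuous and nondecreasing in $\theta$, and tend to zero with $\theta$. Also $\varphi_v\ge\theta$. Hence the angles admissible for some root form an interval $(0,\theta^*]$ with $\theta^*\le\pi/2$.

An admissible pair has $Y<\infty$, since otherwise $\Phi_r=\theta+\pi$. A nonroot node of phase $\pi/2$ must be a child of $r$, since otherwise its parent would have phase $\theta+\pi/2$. Thus all such nodes lie in a single block, whose load is infinite.

Let $(r,\theta)$ be admissible with $\theta=\theta^*$, and suppose that $\Phi_r<\pi$. By maximality, some $v\ne r$ has phase $\pi/2$. Let $B$ be the block containing $r$ and $v$. Then $X=\infty$ and $\theta+\arctan Y<\pi/2$.

Move the root to $v$. The node $r$ receives the phase $\theta+\arctan Y$, and the nodes other than $r$ and $v$ keep their phases. The blocks at $v$ other than $B$ have total load $\cot\theta$.

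If $B$ now has infinite load, then $\Phi_v=\pi$ and $(v,\theta)$ is critical. Otherwise all nonroot phases are below $\pi/2$, the new $X$ is finite, and the new $Y$ is at most $\cot\theta$. Then $\Phi_v<\pi$ and $\theta$ could be increased, a contradiction. So a critical pair exists at $\theta^*$.

*Analysis of a Branch*

**Lemma 1.** *Let $T$ be a rooted tree with top node $t$, whose phases satisfy (3) at every node. Assume that $\varphi_t<(\pi+\theta)/2$ and that $\varphi_v<\pi/2$ for $v\ne t$. Give its edges the weights (6), and let $\mathcal E_T$ be its Laplacian form. Then $p_t=k_t/(1+\gamma\cot\varphi_t)$ and $q_t=k_t/(1-\gamma^{-1}\cot\varphi_t)$ are positive, and*

$$\frac1{p_t}-\frac1{q_t}=\frac{2\cot\varphi_t}{k_t\sin\theta}, \tag{14}$$

$$a\|\xi\|^2-p_t\xi_t^2\le\mathcal E_T(\xi)\le b\|\xi\|^2-q_t\xi_t^2\qquad(\xi\in\mathbb R^T). \tag{15}$$

*For each real $\rho$ there are $x,y\in\mathbb R^T$ such that $|x_u-x_v|=|y_u-y_v|$ whenever $u,v$ are adjacent or siblings, and such that, with $J_t=\rho k_t\sin\theta\sin\varphi_t$,*

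$$x_t-y_t=2\rho\cos\varphi_t,\qquad a\sum_vk_vx_v=J_t,\qquad a\|x\|^2-b\|y\|^2=J_t(x_t-y_t). \tag{16}$$

*If $\rho\ne0$, then $y$ has no zero entry, $y_t$ has the sign of $\rho$, and the signs of $y$ alternate along edges.*

*Proof.* By scaling we may take $\rho=1$. Put $\psi_v=\varphi_v-\theta\in[0,\pi/2)$. Define positive numbers by $\rho_t=1$ and $\rho_v\cos\varphi_v=\rho_u\cos\psi_u$, where $u$ is the parent of $v$. Set

$$\begin{aligned}
x_v&=\rho_v(\cos\psi_v+\cos\varphi_v)=2\rho_v\cos\tfrac\theta2\,\cos(\varphi_v-\tfrac\theta2),\\
z_v&=\rho_v(\cos\psi_v-\cos\varphi_v)=2\rho_v\sin\tfrac\theta2\,\sin(\varphi_v-\tfrac\theta2),\\
J_v&=\rho_vk_v\sin\theta\sin\varphi_v .
\end{aligned}$$

All of these are positive. We have $p_t=J_t/x_t$ and $q_t=J_t/z_t$, which gives (14).

Let $J_v^+$ be the sum of $J$ over the children of $v$. By (3), $J_v^+=\rho_vk_v\sin\theta\sin\psi_v$. The sum-to-product formulas give

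$$J_v-J_v^+=ak_vx_v,\qquad J_v+J_v^+=bk_vz_v. \tag{17}$$

For a child $v$ of $u$, put $\sigma=\rho_v\cos\varphi_v=\rho_u\cos\psi_u$. Then $x_v-z_v=2\sigma=x_u+z_u$. Moreover,

$$z_v=\sigma(\sin\theta\tan\varphi_v-a),\qquad z_u=\sigma(\sin\theta\tan\psi_u+a),\qquad J_v=\sigma k_v\sin\theta\tan\varphi_v .$$

With (6), this yields

$$x_v-x_u=z_u+z_v=J_v/w_{uv}. \tag{18}$$

We now use the ground-state form of completing the square. By (18),

$$J_v\Big(\frac{\xi_v^2}{x_v}-\frac{\xi_u^2}{x_u}\Big)\le w_{uv}(\xi_u-\xi_v)^2\le J_v\Big(\frac{\xi_v^2}{z_v}+\frac{\xi_u^2}{z_u}\Big),$$

because the two gaps equal $w_{uv}x_ux_v(\xi_u/x_u-\xi_v/x_v)^2$ and $w_{uv}z_uz_v(\xi_u/z_u+\xi_v/z_v)^2$. Summing over the edges and using (17) proves (15).

Put $y_v=(-1)^{\operatorname{dist}(v,t)}z_v$. For adjacent nodes, the equality of differences is (18). For siblings it holds because they have the same value of $x-z$. The first identity in (16) is immediate, and the second follows by summing (17). Finally, with $u$ the parent of $v$, (17) gives

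$$a\|x\|^2=J_tx_t+\sum_{v\ne t}J_v(x_v-x_u),\qquad b\|y\|^2=J_tz_t+\sum_{v\ne t}J_v(z_v+z_u).$$

Subtracting and using (18) proves the third identity. ∎

*Certificates of Optimality*

Call $F:V\to\mathbb R^2$ and $f:V\to\mathbb R$ a *certificate* if

$$\sum_vk_vF_v=0,\qquad |F_u-F_v|=|f_u-f_v|\ \ (uv\in E),\qquad a\|F\|^2=b\|f\|^2>0. \tag{19}$$

For any real weights with SLEM $s$, a certificate gives

$$(1-s)\|F\|^2\le\sum_{uv\in E}w_{uv}|F_u-F_v|^2=f^TLf\le(1+s)\|f\|^2. \tag{20}$$

Thus $(1-s)b\le(1+s)a$, that is, $s\ge\cos\theta$.

Fix any critical pair. It now suffices to verify (2) for the weights of Theorem 1 and to construct a certificate. By the observation on admissible pairs above, all phases outside $C$ are below $\pi/2$.

*The Center Is a Node*

Let $X\le Y$. Then $\Phi_r=\pi$ means that $Z=\gamma$, and so $\tan(\varphi_r-\theta)=\gamma$. For each child $t$ of $r$, apply Lemma 1 to the tree $T_t$ formed by $t$ and its descendants. By (6), $w_{rt}=p_t$. Put $h_t=\frac12k_t\sin\theta\tan\varphi_t$. Then

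$$\frac1{p_t}=\frac1{q_t}+\frac1{h_t},\qquad \sum_th_t=k_rZ\sin\theta=bk_r .$$

The lower bound in (15) gives (2a) on the hyperplane $\xi_r=0$. By (13),

$$p_t(\xi_r-\xi_t)^2\le q_t\xi_t^2+h_t\xi_r^2. \tag{21}$$

Adding the upper bound in (15) and summing over $t$ gives (2b).

No load exceeds the sum of the others, so the loads are the side lengths of a closed, possibly degenerate, polygon. Choose unit vectors $e_B\in\mathbb R^2$ with $\sum_B\ell_Be_B=0$. In $T_t$ take $\rho=1/(2\cos\varphi_t)$, so that $x_t-y_t=1$ and $J_t=h_t$. Define

$$F_r=0,\qquad f_r=-1,\qquad F_v=x_ve_B,\quad f_v=y_v\quad(v\in T_t,\ t\in B).$$

The edge condition in (19) holds within each $T_t$ by Lemma 1. It holds within each block at $r$ because $x_t=y_t+1$. By (16), $a\sum k_vF_v$ is a multiple of $\sum\ell_Be_B=0$, and

$$a\|F\|^2-b\|f\|^2=\sum_th_t-bk_r=0.$$

Hence $(F,f)$ is a certificate.

*The Center Is a Block*

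Let $X>Y$. Then $\varphi_r=\theta+\arctan Y=\pi-\arctan X$, and therefore $\pi/2\le\varphi_r<(\pi+\theta)/2$. Deleting the edges of $C$ leaves one component for each $t\in C$. Its parent–child edges form a tree $T_t$ to which Lemma 1 applies, also when $t=r$.

The weights (7) contribute the form

$$\mathcal E_C(\xi)=\sum_{t\in C}p_t(\xi_t-\bar\xi)^2,\qquad \bar\xi=\frac{\sum_Cp_t\xi_t}{\sum_Cp_t}.$$

By (15), inequality (2a) holds on the hyperplane $\bar\xi=0$. For (2b) we must show that $\mathcal E_C(\xi)\le\sum_Cq_t\xi_t^2$.

Put $\delta_t=p_t(\xi_t-\bar\xi)$, so that $\sum_C\delta_t=0$. We claim that

$$\sum_{t\in C}\delta_t^2\,\frac{\cot\varphi_t}{k_t}\ge0. \tag{22}$$

If $X=\infty$, every cotangent is nonnegative. If $X<\infty$, then $\cot\varphi_r=-1/X$, and (22) follows from the Cauchy–Schwarz inequality

$$\delta_r^2=\Big(\sum_{t\ne r}\delta_t\Big)^2\le k_rX\sum_{t\ne r}\delta_t^2\,\frac{\cot\varphi_t}{k_t}.$$

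By (14) and (22), $\sum\delta_t^2/q_t\le\sum\delta_t^2/p_t=\mathcal E_C(\xi)$. Hence

$$\mathcal E_C(\xi)^2=\Big(\sum_C\delta_t\xi_t\Big)^2\le\mathcal E_C(\xi)\sum_Cq_t\xi_t^2,$$

which proves (2b).

For the certificate, choose the parameter $\rho$ in each $T_t$ as follows.

- If $X<\infty$, take $\rho=1/(2\cos\varphi_t)$ for every $t\in C$. Then $x_t-y_t=1$ on $C$. Also $\sum_CJ_t=0$, because $\tan\varphi_r=-X$.
- If $X=\infty$, then $r$ and some other node $t^*\in C$ have phase $\pi/2$. Take $\rho=-1/k_r$ at $r$, $\rho=1/k_{t^*}$ at $t^*$, and $\rho=0$ elsewhere. Then $x_t-y_t=0$ on $C$, and again $\sum_CJ_t=0$.

Set $F=(x,0)$ and $f=y$. The edge condition holds outside $C$ by Lemma 1, and inside $C$ because $x-y$ is constant there. The other conditions in (19) follow by summing (16).

*Uniqueness on Trees*

Any optimal weights give equality in (20). Since $bD-L$ is positive semidefinite, it follows that $Lf=bDf$. Let $A$ be the component containing $u$ after the edge $uv$ is deleted. Summing over $A$ gives

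$$w_{uv}(f_u-f_v)=b\sum_{v'\in A}k_{v'}f_{v'}.$$

On a tree, both constructions give $f$ strictly opposite signs at the ends of every edge. So $w_{uv}$ is determined. This completes the proof of Theorem 1. ∎

*Parallel Nodes*

Extend the certificate to $\widehat G$ by making it constant on each $H_v$. It still satisfies (19), so $s(\widehat G)\ge\cos\theta$.

Give each edge between $H_u$ and $H_v$ the weight $w_{uv}/(k_uk_v)$, and let $L_v$ be the Laplacian used inside $H_v$. On vectors that are constant on every group, the full Laplacian acts as $D^{-1}L$. On vectors supported in $H_v$ with sum zero, it acts as $d_vI+L_v$. These subspaces span the whole space.

By (2b), $d_v\le b$. If $v\notin C$, the indicator of $v$ lies in the hyperplane used above for (2a), so $d_v\ge a$. Whenever $d_v\ge a$ or $k_v=1$, take $L_v=0$. In the remaining case, take an optimal Laplacian of $H_v$, whose nontrivial eigenvalues lie in $[a,b]$, and multiply it by $1-d_v/a$. The relevant eigenvalues of $d_vI+L_v$ then lie in $[a,b]$. This proves Theorem 2. ∎

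*The K-Cored Star*

Give the hub of the generic star the mass $K$. Since $m_1=m_2$, the hub and $\theta_0$ form a critical pair. By Theorem 2, only angles $\theta\le\theta_0$ need to be considered. We show that an SLEM of at most $\cos\theta$ is attainable exactly when (11) is solvable.

Define

$$g_i(c;\alpha,\beta)=c\big((1+\beta)^2-\alpha^2\big)+a\alpha^2-b\beta^2+\eta_i(\alpha+\beta)^2 .$$

This equals $c+2c\beta$ minus the quadratic form in $(\alpha,\beta)$ with matrix

$$\begin{pmatrix}c-a-\eta_i&-\eta_i\\-\eta_i&b-c-\eta_i\end{pmatrix}.$$

The determinant of this matrix is the denominator in (10). Its trace is positive, because $m_i\theta<\pi/2$ gives $2\eta_i<\cos\theta$. Maximizing the quadratic shows that

$$\sup_{\alpha,\beta\in\mathbb R}g_i(c;\alpha,\beta)=\begin{cases}Q_i(c),&c\in I_i,\\+\infty,&c\notin I_i.\end{cases} \tag{23}$$

So $Q_i$ is convex. It is strictly convex because it is rational and not affine.

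*Necessity.* Suppose that (2) holds, with hyperplane $U$. Average the weights over permutations of the core nodes and of equal branches. This preserves (2). Let $c_i/K$ be the resulting weight between a core node and branch $i$. Applying (2a) to the difference of the indicators of two core nodes gives $\sum c_i\ge aK$.

Fix reals $\alpha_i,\beta_i$, and define vectors $\xi^i,\zeta^i$ on branch $i$ as follows. At its first node $t$ they equal $\alpha_i$ and $\beta_i$. If there is a second node $t'$, apply Lemma 1 to the path starting at $t'$, scaled so that $x_{t'}-y_{t'}=\alpha_i+\beta_i$. On that path put $\xi^i=x$ and $\zeta^i=-y$.

The two vectors have equal absolute differences on every edge of the branch. They therefore have the same Laplacian energy $\mathcal E_i$ there, whatever the weights. By (16),

$$a\|\xi^i\|^2-b\|\zeta^i\|^2=a\alpha_i^2-b\beta_i^2+\eta_i(\alpha_i+\beta_i)^2 .$$

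Apply (2a) to the vector equal to $\xi^i$ on branch $i$, to $-\xi^i$ on another branch of that length, and to zero elsewhere. Apply (2b) to the vector equal to $-1$ on the core and to $\zeta^i$ on each branch $i$. The results are

$$c_i\alpha_i^2+\mathcal E_i\ge a\|\xi^i\|^2,\qquad \sum_i\big(c_i(1+\beta_i)^2+\mathcal E_i\big)\le bK+b\sum_i\|\zeta^i\|^2 .$$

Subtraction gives $\sum_ig_i(c_i;\alpha_i,\beta_i)\le bK$. By (23), $c_i\in I_i$ and (11) holds.

*Sufficiency.* Let $(c_i)$ solve (11). Consider a branch with $m_i\ge2$, with first nodes $t,t'$, and drop the index $i$. Put $P=c-a>\eta$, and define $R>0$ by $1/R=1/\eta-1/P$. By (14), the weight $w$ in (12) satisfies

$$\frac1w=\frac1{p_{t'}}-\frac1P=\frac1{q_{t'}}+\frac1R>0 .$$

By (13),

$$p_{t'}\xi_{t'}^2-P\xi_t^2\le w(\xi_t-\xi_{t'})^2\le q_{t'}\xi_{t'}^2+R\xi_t^2 .$$

Adding (15) for the path starting at $t'$ bounds the energy of the branch:

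$$a\|\xi\|^2-c\,\xi_t^2\le\mathcal E(\xi)\le b\|\xi\|^2-(b-R)\xi_t^2. \tag{24}$$

For $m_i=1$, (24) holds with $R=0$. For $m_i\ge2$,

$$b-R-c=\frac{(c-a)(b-c)-2\eta\cos\theta}{c-a-\eta}>0 .$$

In both cases $Q(c)=c+c^2/(b-R-c)$, that is, $1/c=1/(b-R)+1/Q(c)$.

Join $t$ with weight $c$ to a hub $r$ of mass $K$. By (24), inequality (2a) holds on $\xi_r=0$. By (13),

$$c(\xi_r-\xi_t)^2\le(b-R)\xi_t^2+Q(c)\xi_r^2,$$

so (24) and (11) give (2b). Finally $d_r=\sum c_i/K\ge a$, and the weights lift to the $K$-cored star as in the proof of Theorem 2.

*The two regimes.* Put $p_i=1/(1+\gamma\cot m_i\theta)$ and $h_i=\frac12\sin\theta\tan m_i\theta$. We claim that $Q_i$ has its minimum $h_i$ at $p_i$.

Apply Lemma 1 to the whole branch, with $x_t-y_t=1$. Using (16) for the branch and for the path starting at $t'$ gives $g_i(c;x_t,y_t)=h_i$ for every $c$. Hence $Q_i\ge h_i$. Next give the branch the weights $1/2$. For the test vectors above, (15) and (21) give

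$$p_i\alpha_i^2+\mathcal E_i\ge a\|\xi^i\|^2,\qquad p_i(1+\beta_i)^2+\mathcal E_i\le h_i+b\|\zeta^i\|^2.$$

Subtracting shows that $Q_i(p_i)\le h_i$, which proves the claim.

At $\theta_0$ we have $\sum h_i=bK$. Thus (11) forces $c_i=p_i$, and it is solvable exactly when $\sum p_i\ge aK$.

Suppose that the optimal angle is below $\theta_0$, so that $\sum h_i<bK$. If a solution of (11) had $\sum Q_i(c_i)<bK$, slightly increasing every $c_i$ would make both inequalities strict, with each $c_i$ interior to $I_i$. The angle could then be increased, which is impossible. So every solution has $\sum Q_i(c_i)=bK$, and strict convexity gives uniqueness. If $\sum c_i>aK$, a small step toward $(p_i)$ would give a solution with $\sum Q_i<bK$. Hence $\sum c_i=aK$, and Theorem 3 is proved. ∎

## VI. EXAMPLES

For the star with branch lengths $(2,1,1)$, equation (9) becomes $\tan3\theta=-2\tan\theta$. Thus $\tan^2\theta=5/7$ and $s=\sqrt{7/12}$. The two short branches have weight $1/3$, and the other two edges have weight $1/2$.

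Table 1 compares the formula of [1] with Corollary 1. In the second row, the value $0.9569$ is the one listed in [1, Table 1]. That star has a single longest branch and falls outside the proof in [1].

Table 1. SLEM of three generic stars.

| Branch lengths | $\cos\theta_0$ | Optimal SLEM |
|---|---|---|
| 2, 1, 1 | 0.7850 | 0.7638 |
| 5, 3, 3, 1, 1, 1 | 0.9569 | 0.9532 |
| 3, 3, 2, 2, 2, 1, 1, 1, 1 | 0.9213 | 0.9213 |

For a triangle with one pendant edge, take the cut node as the root. Then $X=2\tan\theta$ and $Y=\tan\theta$, and $\Phi_r=\pi$ gives $s=1/\sqrt3$. The pendant edge has weight $1/2$. The two triangle edges at the root have weight $1/3$, and the third has weight $(2-\sqrt3)/6$.

## VII. CONCLUSION

One scalar recursion solves the fastest distributed consensus problem with symmetric weights on every block graph. The optimum needs no negative edge weights, and it uses only a spanning tree and at most one central clique. The same method solves $K$-cored stars with repeated branch lengths for all $K$. For other networks of parallel nodes whose center violates the conditions of Theorem 2, we have proved only the lower bound.

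## APPENDIX A

### PROOF OF COROLLARY 1

Root the star at its hub. At $\theta_0$ we have $X=\tan m_1\theta_0$ and $Z=\gamma$. Thus $X\le Y$ exactly when $(2m_1+1)\theta_0\le\pi$. In that case the pair is critical, and (6) gives the weights.

Otherwise $m_1>m_2$. The left side of (9) is increasing in $\theta$ and exceeds $\pi$ near $\pi/(2m_2)$. By strict concavity of $\arctan$, it is below $\pi$ at $\theta_0$. So (9) has a unique root, and this root satisfies $\theta>\theta_0$. Consequently $\arctan S<(\pi-\theta)/2<m_1\theta$.

Number the hub $0$ and the nodes of the longest branch $1,\dots,m_1$. Take as root the least $j\ge0$ with $(m_1-j)\theta\le\pi/2$. If $j=0$, then $X=\tan m_1\theta>S=Y$. If $j>0$, the two neighbors of the root have phases

$$(m_1-j)\theta\in(\tfrac\pi2-\theta,\tfrac\pi2]\qquad\text{and}\qquad j\theta+\arctan S<\tfrac\pi2 .$$

In both cases (9) says that the pair is critical.

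Formula (6) gives the stated weights between the hub and the branches $i\ge2$, and gives $1/2$ on the other noncentral edges. A central edge $rt$ has $\varphi_r+\varphi_t=\pi$, so (7) gives $1/w_{rt}=1/p_r+1/p_t=2$. ∎

## APPENDIX B

### PROOF OF COROLLARY 2

Fix a critical pair, and let $N_v$ count $v$ together with its descendants.

*Upper bound.* Subadditivity of $\arctan$ gives $\varphi_v\le N_v\theta$ for $v\ne r$. The inequality is strict if some node of that subtree has two or more children. Also

$$\Phi_r\le\theta+\sum_B\arctan\ell_B.$$

For $X\ge Y$ this is subadditivity, and it is strict if $r$ has three or more neighbors. For $X<Y$ it is strict, because $\ell_B<Z$ gives $\arctan\ell_B>(\ell_B/Z)\arctan Z$. Hence $\pi\le N\theta$, with equality exactly for the path.

*Lower bound.* The claim is equivalent to $(N-1)\tan\theta\le2\gamma$. Superadditivity of $\tan$ gives $\tan\varphi_v\ge N_v\tan\theta$ for $v\notin C$, strictly unless $v$ is a leaf.

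If $C=\{r\}$, then $2\gamma=X+Y\ge(N-1)\tan\theta$, with equality only for the star. The star attains equality by Corollary 1.

If $C=\{r,t\}$, then $t$ is not a leaf. Otherwise $X=\tan\theta$, and since $N\ge3$, another neighbor of $r$ would give $Y\ge X$. Therefore $2\theta\le\varphi_t\le\pi/2$, and

$$(N-2)\tan\theta\le\tan(\varphi_r-\theta)+\tan(\varphi_t-\theta)<\gamma+\cot\theta .$$

Since $\theta\le\pi/4$, we have $\tan\theta+\cot\theta\le1/\sin\theta+\cot\theta=\gamma$. Thus $(N-1)\tan\theta<2\gamma$. ∎
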